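# A Short Proof of the Information-Geometric Partial Information Decomposition for Multivariate Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kay (2024) obtained explicit formulae for the information-geometric partial information decomposition of a nonsingular Gaussian system with two vector sources and a vector target. He also established non-negativity, symmetry, monotonicity and, as a limit, self-redundancy. We give a short, elementary proof of these results. A single congruence carries the line of precision matrices that defines the decomposition onto the corresponding line of covariance matrices. It follows that the shared information is the least joint mutual information on the second line, and the four properties can be read from this description. The argument also shows that the optimum is always attained at an interior point, and it corrects a reversal of the parameter in the published formula.

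**Keywords:** partial information decomposition; shared information; Gaussian systems; information geometry; matrix geometric mean

## 1. Introduction

A partial information decomposition (PID), as proposed by Williams and Beer [1], divides the information that two sources carry about a target into four parts: one unique to each source, one shared and one synergistic. Shannon's measures leave one degree of freedom in this division. For Gaussian systems, it has been fixed by using minimum mutual information [2] and dependency constraints [3], among other methods.

Niu and Quinn [4] fixed it by projecting the distribution onto an exponential geodesic, and they treated scalar variables. Kay [5] extended their construction to nonsingular Gaussian vectors. His main results are formulae for the four components and a verification of the Williams–Beer properties ([5], Propositions 1 and 2). A recent review [6] checks many properties of the Niu–Quinn measure, including symmetry and monotonicity, and refers to [4] for non-negativity. The construction has also been extended to several targets [7]. The only proof of the full vector result that we know of is that in [5]. It uses five lemmas, block-matrix results from [3], a theorem of Wigner on products of positive definite matrices [8] and the generalised Pythagorean theorem [9].

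We prove both propositions, under the same assumptions, from textbook facts about determinants and Gaussian densities. The main point is that the divergence to be minimised differs by a constant from the joint mutual information of another Gaussian system. The shared information is therefore itself a mutual information.

Some ingredients are borrowed. The matrices $H_t$ below and their determinant occur in [5] as a computational aid, and the trace argument for $S=\Sigma$ in Appendix C is taken from there. The congruence uses the geometric mean of two matrices [10,11], whose connection with the arithmetic and harmonic means and with dual geodesics is well known; see [12]. Our contribution is to use it to interpret the shared information, and thereby to shorten the proof.

## 2. Methods

### 2.1. Notation

Let the sources $\mathbf X_1,\mathbf X_2$ and the target $\mathbf X_3$ have dimensions $n_1,n_2,n_3$, and put $m=n_1+n_2+n_3$. Throughout, their joint density $p$ is Gaussian with a positive definite covariance matrix $\Sigma$. Logarithms are natural, and $|\cdot|$ denotes a determinant.

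An invertible affine change of each $\mathbf X_i$ commutes with the constructions below, and it preserves Kullback–Leibler (KL) divergence $D$ and mutual information. We may therefore take the mean to be zero and write

$$
\Sigma=\begin{bmatrix} I_{n_1}&P&Q\\ P^T&I_{n_2}&R\\ Q^T&R^T&I_{n_3}\end{bmatrix},
\qquad
A=\begin{bmatrix} I_{n_1}&P\\ P^T&I_{n_2}\end{bmatrix}. \tag{1}
$$

Here $A$ is the covariance matrix of the stacked source vector $\mathbf Y=(\mathbf X_1,\mathbf X_2)$.

### 2.2. Some Information Geometry

Keeping the labels of [5], consider the Gaussian densities

$$
p_5=p(\mathbf x_1,\mathbf x_2)\,p(\mathbf x_3|\mathbf x_1),\qquad
p_6=p(\mathbf x_1,\mathbf x_2)\,p(\mathbf x_3|\mathbf x_2), \tag{2}
$$

with covariance matrices $\Sigma_5,\Sigma_6$. Both give $\mathbf Y$ the same distribution as $p$ does. In addition, $p_5$ retains the distribution of $(\mathbf X_1,\mathbf X_3)$, and $p_6$ retains that of $(\mathbf X_2,\mathbf X_3)$.

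They can be joined by a line of precision matrices or by a line of covariance matrices:

$$
K_t=t\,\Sigma_5^{-1}+(1-t)\,\Sigma_6^{-1},\qquad H_t=(1-t)\,\Sigma_5+t\,\Sigma_6. \tag{3}
$$

These give the $e$-geodesic and the $m$-geodesic in the family of zero-mean Gaussians, traversed in opposite directions. Since the positive definite matrices form an open convex set,

$$
F=\{t\in\mathbb R: K_t\text{ is positive definite}\}
$$

is an open interval containing $[0,1]$. For $t\in F$, let $f_t\propto p_5^{\,t}\,p_6^{\,1-t}$ be the zero-mean Gaussian density with precision matrix $K_t$. Thus $f_0=p_6$ and $f_1=p_5$.

### 2.3. The Partial Information Decomposition

The components of a PID must satisfy

$$
\begin{aligned}
I[\mathbf X_1;\mathbf X_3]&=\mathrm{Unq1}+\mathrm{Shd}, & I[\mathbf X_1;\mathbf X_3|\mathbf X_2]&=\mathrm{Unq1}+\mathrm{Syn},\\
I[\mathbf X_2;\mathbf X_3]&=\mathrm{Unq2}+\mathrm{Shd}, & I[\mathbf X_2;\mathbf X_3|\mathbf X_1]&=\mathrm{Unq2}+\mathrm{Syn}.
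\end{aligned} \tag{4}
$$

The decomposition $I_{ig}$ of [4,5] takes a minimiser $t^*$ of $D(p\|f_t)$ over $F$ and sets

$$
\mathrm{Syn}=D(p\|f_{t^*}),\qquad \mathrm{Unq1}=D(f_{t^*}\|p_6),\qquad \mathrm{Unq2}=D(f_{t^*}\|p_5), \tag{5}
$$

with $\mathrm{Shd}=I[\mathbf X_1;\mathbf X_3]-\mathrm{Unq1}$. The existence of $t^*$ and the remaining equations in (4) are proved below.

## 3. Results

### 3.1. Covariance Matrices

All of the results are expressed through the polynomial

$$
d(t)=\left|I_{n_3}-(1-t)^2Q^TQ-t(1-t)(R^TP^TQ+Q^TPR)-t^2R^TR\right|. \tag{6}
$$

The first lemma, proved in Appendix B, gives its meaning on each of the two lines.

**Lemma 1.** *Let $t\in F$. Then $H_t$ is positive definite. If $J(t)$ denotes the mutual information between $\mathbf Y$ and $\mathbf X_3$ under the Gaussian distribution with covariance matrix $H_t$, then*

$$
J(t)=\frac12\log\frac1{d(t)}\qquad\text{and}\qquad |K_t|=\frac{d(t)}{|A|\,d(0)\,d(1)}. \tag{7}
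$$

*In particular, $J(0)=I[\mathbf X_1;\mathbf X_3]$ and $J(1)=I[\mathbf X_2;\mathbf X_3]$.*

### 3.2. The Optimisation Problem

The second lemma, proved in Appendix C, expresses the required divergences in terms of $J$.

**Lemma 2.** *There is a point $\tau\in F$ with $d'(\tau)=0$. For any such point and every $t\in F$,*

$$
D(p\|f_t)=c+J(t),\qquad D(f_\tau\|f_t)=J(t)-J(\tau), \tag{8}
$$

*where $c=\frac12\log\big(|A|\,d(0)\,d(1)/|\Sigma|\big)$. Unless $Q$ and $R$ are both zero, $F$ is bounded.*

### 3.3. The $I_{ig}$ PID

The next two propositions contain Propositions 1 and 2 of [5]. Their proofs are in Appendices D and E.

**Proposition 1.** *For the nonsingular Gaussian system (1), exactly one of the densities $f_t$ minimises $D(p\|f_t)$. Its parameter $t^*$ is the unique zero of $d'$ in $F$, except that it is arbitrary when $Q$ and $R$ are both zero. The components satisfy (4) and are*

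$$
\begin{aligned}
\mathrm{Syn}&=\frac12\log\frac{|I_{n_2}-P^TP|\,|I_{n_3}-Q^TQ|\,|I_{n_3}-R^TR|}{|\Sigma|}+\frac12\log\frac1{d(t^*)},\\
\mathrm{Unq1}&=\frac12\log\frac1{|I_{n_3}-Q^TQ|}-\frac12\log\frac1{d(t^*)},\\
\mathrm{Unq2}&=\frac12\log\frac1{|I_{n_3}-R^TR|}-\frac12\log\frac1{d(t^*)},\\
\mathrm{Shd}&=\frac12\log\frac1{d(t^*)}.
\end{aligned}
$$

*Moreover,*

$$
\mathrm{Shd}=\min_{t\in F}J(t). \tag{9}
$$

Identical sources have a singular joint distribution, so self-redundancy is formulated as a limit. This is also done in [5], where $R=Q$, $P=(1-\epsilon)I_{n_1}$ and $\epsilon\to0+$.

**Proposition 2.** *The decomposition in Proposition 1 has the following properties.*

1. *Non-negativity: all four components are non-negative.*
2. *Self-redundancy: if $n_1=n_2$, $R=Q$ is fixed and $P\to I_{n_1}$ with $\Sigma$ remaining positive definite, then $\mathrm{Shd}\to I[\mathbf X_1;\mathbf X_3]$.*
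3. *Symmetry: exchanging the sources leaves $\mathrm{Shd}$ unchanged.*
4. *Monotonicity: $\mathrm{Shd}\le I[\mathbf X_i;\mathbf X_3]\le I[\mathbf X_1,\mathbf X_2;\mathbf X_3]$ for $i=1,2$.*

### 3.4. Some Examples

**Example 1.** *The direction of the parameter.*

Equation (3) of [5] places $p_5$ at $t=0$, whereas our $e$-geodesic places it at $t=1$. The components (5) do not depend on this choice. However, the polynomial (6), which is the one printed in [5], belongs to our choice. With the other, $d(t^*)$ must be read as $d(1-t^*)$.

To see this, take $P=0$, $R=0$ and $Q\ne0$. Then $p=p_5$, so the minimising density is $p_5$. Substituting $t^*=1$ in Proposition 1 gives $\mathrm{Unq2}=0$, as (5) requires. Substituting $t^*=0$ would give the negative value $-I[\mathbf X_1;\mathbf X_3]$.

**Example 2.** *An optimum outside the unit interval.*

For scalar variables with $P=0.8$, $Q=0.2$ and $R=0.5$, we have $|\Sigma|=0.23$ and $d(t)=0.96-0.08t-0.13t^2$. Hence $t^*=-4/13$. This is why Lemma 1 must cover all of $F$: convexity alone shows that $H_t$ is positive definite only for $t\in[0,1]$.

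## 4. Discussion

For a nonsingular Gaussian system with two sources, synergy and shared information solve the same one-dimensional problem. Synergy is the least divergence from $p$ along the $e$-geodesic, and shared information is the least joint mutual information along the $m$-geodesic. The two objective functions differ by the constant $c$, which is the interaction information. Table 1 shows how the proof compares with the original.

**Table 1.** The steps of the two proofs.

| Step | In [5] | Here |
|---|---|---|
| $H_t$ is positive definite | Wigner's theorem | A congruence |
| Determinants | Block inversion of $A$ and separate evaluations | One Schur complement, in which $A^{-1}$ cancels |
| The optimum | Second derivative and eigenvalues, with an endpoint case | Rolle's theorem and $D\ge0$ |
| Unique information | Generalised Pythagorean theorem | An affine function with zero slope |
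| $\mathrm{Shd}\ge0$ | Eigenvalue estimate | $\mathrm{Shd}$ is a mutual information |
| Symmetry | Block calculation repeated | The same line, reversed |

The Pythagorean relation is recovered in (8), and convexity of the objective is not needed. The argument relies on the Gaussian form of the two geodesics, and we make no claim for other distributions or for more than two sources.

## Appendix A. Standard Facts

Besides Rolle's theorem and the non-negativity and chain rule of mutual information, we use the following facts [13–15].

**(i) Schur complement.** If $M=\begin{bmatrix}A&B\\B^T&C\end{bmatrix}$ is positive definite, then so is $C-B^TA^{-1}B$, and $|M|=|A|\,|C-B^TA^{-1}B|$. For a Gaussian vector with covariance matrix $M$, the mutual information between the two blocks is $\frac12\log\big(|C|/|C-B^TA^{-1}B|\big)$.

**(ii) Jacobi's formula.** For a differentiable family of positive definite matrices, $\frac{d}{dt}\log|K_t|=\operatorname{Tr}(K_t'K_t^{-1})$.

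**(iii) Gaussian divergence.** Let $f$ and $g$ be zero-mean Gaussian densities on $\mathbb R^m$, where $f$ has covariance matrix $S$ and $g$ has precision matrix $K$. Then

$$
D(f\|g)=\tfrac12\big(\operatorname{Tr}(KS)-m-\log|KS|\big).
$$

This is non-negative, and it is zero only if $f=g$.

## Appendix B. Proof of Lemma 1

The geometric mean

$$
G=\Sigma_5^{1/2}\big(\Sigma_5^{-1/2}\Sigma_6\Sigma_5^{-1/2}\big)^{1/2}\Sigma_5^{1/2}
$$

is symmetric and invertible. Multiplying out gives $G\Sigma_5^{-1}G=\Sigma_6$, and taking inverses gives $G\Sigma_6^{-1}G=\Sigma_5$. Therefore

$$
H_t=GK_tG. \tag{A1}
$$

For $t\in F$, it follows that $H_t$ is positive definite and that $|K_t|=|H_t|/|G|^2=|H_t|/(|H_0|\,|H_1|)$.

By (2), $\mathbb E(\mathbf X_3|\mathbf Y)$ equals $Q^T\mathbf X_1$ under $p_5$ and $R^T\mathbf X_2$ under $p_6$. Hence

$$
H_t=\begin{bmatrix}A&AW_t\\ W_t^TA&I_{n_3}\end{bmatrix},\qquad W_t=\begin{bmatrix}(1-t)Q\\ tR\end{bmatrix}, \tag{A2}
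$$

holds at $t=0$ and $t=1$. Both sides are affine in $t$, so it holds for all $t$. The Schur complement of $A$ in (A2) is $I_{n_3}-W_t^TAW_t$, which is the matrix in (6). Fact (i) gives $J(t)=-\frac12\log d(t)$ and $|H_t|=|A|\,d(t)$, proving (7). The same fact identifies $J(0)=-\frac12\log|I_{n_3}-Q^TQ|$ with $I[\mathbf X_1;\mathbf X_3]$, and likewise $J(1)$ with $I[\mathbf X_2;\mathbf X_3]$. ∎

## Appendix C. Proof of Lemma 2

If $Q$ and $R$ are both zero, then $d\equiv1$ and any $\tau\in F$ will do. Otherwise $W_t$ is a non-constant affine function of $t$, so $\operatorname{Tr}(W_t^TAW_t)\to\infty$ as $|t|\to\infty$. The Schur complement $I_{n_3}-W_t^TAW_t$ is positive definite on $F$, so $F$ is bounded. At each endpoint of $F$, the matrix $K_t$ is positive semidefinite but not positive definite, so $|K_t|=0$. Rolle's theorem and (7) give $\tau\in F$ with $d'(\tau)=0$.

We claim that

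$$
\operatorname{Tr}(K_tS)=m\quad\text{for all }t,\qquad\text{when }S=\Sigma\text{ or }S=K_\tau^{-1}. \tag{A3}
$$

In both cases the left side is affine in $t$.

Let $S=\Sigma$. No term of $\log p_5$ involves both $\mathbf x_2$ and $\mathbf x_3$, so the $(2,3)$ and $(3,2)$ blocks of $\Sigma_5^{-1}$ vanish. These are the only blocks in which $\Sigma$ can differ from $\Sigma_5$. Thus $\operatorname{Tr}(\Sigma_5^{-1}\Sigma)=\operatorname{Tr}(\Sigma_5^{-1}\Sigma_5)=m$, and likewise for $\Sigma_6$. The affine function therefore equals $m$ at both $t=1$ and $t=0$.

Let $S=K_\tau^{-1}$. The affine function equals $m$ at $t=\tau$. By fact (ii) and (7), its slope is $d'(\tau)/d(\tau)=0$. This proves (A3).

Fact (iii) now reduces to

$$
D(p\|f_t)=-\tfrac12\log\big(|K_t|\,|\Sigma|\big),\qquad D(f_\tau\|f_t)=-\tfrac12\log\big(|K_t|/|K_\tau|\big),
$$

and substitution from (7) gives (8). ∎

## Appendix D. Proof of Proposition 1

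Let $\tau\in F$ be any zero of $d'$. By (8),

$$
D(p\|f_t)-D(p\|f_\tau)=J(t)-J(\tau)=D(f_\tau\|f_t)\ge0,
$$

with equality only if $f_t=f_\tau$. So $f_\tau$ is the unique minimising density, and $\tau$ also minimises $J$. If $Q$ and $R$ are both zero, every $\tau$ qualifies. Otherwise $F$ is bounded, so $K_0\ne K_1$ and distinct parameters give distinct densities. In that case $\tau$ is unique.

Take $t^*=\tau$. Putting $t=t^*,0,1$ in (8) gives

$$
\mathrm{Syn}=c+J(t^*),\qquad \mathrm{Unq1}=J(0)-J(t^*),\qquad \mathrm{Unq2}=J(1)-J(t^*).
$$

By Lemma 1, both $I[\mathbf X_1;\mathbf X_3]-\mathrm{Unq1}$ and $I[\mathbf X_2;\mathbf X_3]-\mathrm{Unq2}$ equal $J(t^*)$. This proves (9) and, since $|A|=|I_{n_2}-P^TP|$, the four formulae. Finally,

$$
\mathrm{Unq1}+\mathrm{Syn}=c+J(0)=D(p\|p_6)=I[\mathbf X_1;\mathbf X_3|\mathbf X_2]
$$

by the definition of conditional mutual information. The same argument at $t=1$ completes (4). ∎

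**Remark.** The strict convexity noted in [5] is also immediate. By (7), $J(t)=J(0)-\frac12\sum_i\log(1+t\mu_i)$, where the $\mu_i$ are the eigenvalues of the symmetric matrix $K_0^{-1/2}(K_1-K_0)K_0^{-1/2}$. Unless $Q$ and $R$ are both zero, some $\mu_i$ is non-zero.

## Appendix E. Proof of Proposition 2

*Non-negativity.* Three of the components are KL divergences, and $\mathrm{Shd}=J(t^*)$ is a mutual information.

*Self-redundancy.* If $R=Q$, then $d(t)=d(1-t)$, so $d'(\frac12)=0$ and we may take $t^*=\frac12$. As $P\to I_{n_1}$,

$$
d(\tfrac12)=\left|I_{n_3}-\tfrac14Q^T(2I_{n_1}+P+P^T)Q\right|\to|I_{n_3}-Q^TQ|,
$$

and hence $\mathrm{Shd}\to I[\mathbf X_1;\mathbf X_3]$.

*Symmetry.* Exchanging the sources reorders the coordinates of $\mathbf Y$ and exchanges $p_5$ with $p_6$. This replaces $t$ by $1-t$ on both lines in (3), which leaves the minimum in (9) unchanged.

*Monotonicity.* By (9), $\mathrm{Shd}\le J(0)=I[\mathbf X_1;\mathbf X_3]$ and $\mathrm{Shd}\le J(1)=I[\mathbf X_2;\mathbf X_3]$. By the chain rule, each of these is at most $I[\mathbf X_1,\mathbf X_2;\mathbf X_3]$. ∎
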